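# Profit-Neutral Ex-Ante Pricing for Energy Communities with Long Netting Periods: A Sharp Logarithmic Welfare Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dynamic net energy metering (D-NEM), due to Alahmed and Tong, is efficient, profit neutral and individually rational when the utility nets consumption in every decision interval. We determine how much of this survives when netting spans $T$ days. We keep D-NEM's price format: one final price per interval, quoted before consumption and lying between the export and retail rates. We assume flat rates, price-taking members, no storage, locally smooth demand, and i.i.d. days whose mean generation lies in the net-zero zone, with both exports and all-day imports possible. For two generation regimes, modeling solar and wind, the least welfare loss of a profit-neutral policy is $(\frac12+\lambda^*+o(1))(\sigma^2/a)\log T$. Here $\sigma^2$ is the variance of daily generation, $a$ is the demand slope, and $\lambda^*>0$ is explicit. Without profit neutrality the constant is $\frac12$, while D-NEM itself loses order $T$. Our policy breaks even on every path and leaves every coalition within $O(\log T)$ of its outside option in expectation. This order cannot be improved in general.

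## I. Introduction

We ask how much welfare an energy community can attain when its operator quotes final prices hour by hour, but the distribution system operator (DSO) nets the community's consumption over a much longer period.

Under net energy metering (NEM), the DSO charges a retail rate $\pi^+$ on net imports and credits a lower rate $\pi^-$ on net exports. Alahmed and Tong [1] showed that one ex-ante price, D-NEM, maximizes community welfare, balances the operator's budget exactly, and leaves no coalition better off outside. Their model identifies the netting period with the decision interval, an assumption they regard as costing little generality.

Monthly or annual netting changes the problem. Whether a kilowatt-hour is worth $\pi^+$ or $\pi^-$ is not known when its price is quoted. An operator that must always break even has to hold a reserve against the unfavorable outcome. It can raise this reserve, and later return it, only by distorting prices. We compute the asymptotic cost of that distortion.

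### A. Related Work

Chakraborty et al. [2] divide the community's NEM bill ex post, so their price does not schedule demand. Ex-ante pricing was introduced in [1], compared with cooperative allocations in [3], and extended to operating envelopes in [4]. Jeon, Tong and Zhao [5] add deferrable demand and obtain a revenue-adequate rule that is asymptotically optimal in community size under light traffic. Fabi et al. [6] construct budget-balanced automated market makers for energy sharing. In [1] and [3]–[6], the grid bill is settled in every pricing interval. Netting frequency is discussed as a tariff parameter in [7]. We know of no earlier welfare bound for profit-neutral ex-ante prices when the two timescales differ.

Logarithmic loss is familiar from online allocation and pricing with a resource constraint [8], [9], and our unconstrained benchmark is of that kind. Our contribution is the additional term caused by pathwise profit neutrality.

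Several ideas are borrowed. Accumulating profit early and spending it later is used for bilateral trade in [10]. Deriving prices from a potential of state-contingent reserves goes back to bounded-loss market makers [11]. Our exponent is an analogue, for noise in only one coordinate, of the exit exponent of Brownian motion from a cone [12], viewed as a control problem as in [13]. The time dependence of our potentials imitates the classical Appell transform of the heat equation.

### B. Summary of Results and Contributions

For the model and policy class of Sec. II, under Assumptions 1 and 2, we establish the following.

1. D-NEM loses welfare linearly in $T$. With no condition on profit, the least loss is $(\frac12+o(1))(\sigma^2/a)\log T$ (Proposition 1).
2. Every profit-neutral policy loses at least $(\frac12+\lambda^*-o(1))(\sigma^2/a)\log T$. The bound persists if an imbalance of $T^{o(1)}$ is tolerated (Theorem 1).
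3. In a community of identical members, every deficit-free policy leaves each member $\Omega(\log T)$ worse off in expectation than standing alone. The axioms of [1] are therefore incompatible in this policy class for large $T$ (Corollary 1).
4. A policy we call Reserve NEM comes arbitrarily close to the constant $\frac12+\lambda^*$. It is profit neutral on every path and violates expected group rationality by only $O(\log T)$ (Theorem 2).

### C. Notations and Nomenclature

We write $[x]^\pm=\max\{\pm x,0\}$ and use $|\cdot|$ for Euclidean and operator norms. For a function $V$ on $\mathbb R^2$, $V_1$ and $V_{11}$ are derivatives in the first coordinate, and $\nabla^kV$ is the $k$-th derivative. The relation $x\asymp y$ means that $x/y$ lies between two positive constants. Logarithms are natural. In asymptotic statements, the community is fixed and $T\to\infty$.

## II. Energy Community Model

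### A. Member Resources

The community $\mathcal N$ has $N$ members. A netting period has $T$ days, each with $J$ intervals. In interval $j$, member $i$ has a continuous, strictly concave utility $U_{ij}$ on a compact box of nonnegative consumption bundles. It is a price taker, so at price $p$ it consumes a total of $f_{ij}(p)$. This function is continuous and non-increasing. Let $f_j=\sum_if_{ij}$.

Member $i$ generates $g_{itj}\in[0,\bar g]$ in interval $j$ of day $t$, and $g_{tj}=\sum_ig_{itj}$. The daily arrays $(g_{itj})_{i,j}$ are i.i.d. over $t$ with a known law. Dependence among members and within a day is arbitrary.

### B. Community Pricing and Operator Profit

The rates $0\le\pi^-<\pi^+$ are constant. A customer with net consumption $Z$ over the whole period pays the DSO
$$P^{\rm NEM}(Z)=\max\{\pi^+Z,\ \pi^-Z\}.$$

**Definition 1** (Ex-ante policy). An ex-ante policy quotes a price $p_{tj}\in[\pi^-,\pi^+]$ as a function of all generation up to and including interval $(t,j)$, and possibly of an independent random seed. Member $i$ pays $p_{tj}\,(f_{ij}(p_{tj})-g_{itj})$, and this payment is final.

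The price range ensures that no member buys above the retail rate or sells below the export rate. Every ex-ante policy satisfies the uniformity and monotonicity axioms of [1] in each interval.

D-NEM is the policy that quotes $\pi^+$ if $g_{tj}<f_j(\pi^+)$, quotes $\pi^-$ if $g_{tj}>f_j(\pi^-)$, and otherwise solves $f_j(p)=g_{tj}$.

Let $z_{tj}=f_j(p_{tj})-g_{tj}$ and $Z=\sum_{t,j}z_{tj}$. The operator's profit is
$$\Pi=\sum_{t,j}p_{tj}z_{tj}-P^{\rm NEM}(Z).$$
A policy is *profit neutral* if $\Pi=0$ almost surely and *deficit-free* if $\Pi\ge0$ almost surely.

A member's surplus is its utility minus its payments. A member or coalition that leaves is billed by the DSO over the same netting period.

### C. Generation Regimes

**Assumption 1** (Net zero on average). There is a price $\pi^\circ\in(\pi^-,\pi^+)$ with $\sum_jf_j(\pi^\circ)=\mathbb E\sum_jg_{tj}$. For each $j$, $f_j(\pi^\circ+u)=f_j(\pi^\circ)-a_ju+O(u^2)$ with $a_j>0$.

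This describes a community whose generation is sized to its load.

**Assumption 2** (Intermittency). With positive probability a day is *dark*, meaning that $g_{tj}<f_j(\pi^+)$ for all $j$. In addition, one of the following holds.

- **(S) Solar.** Some night interval $j_0$ always has $g_{tj_0}=0<f_{j_0}(\pi^+)$. With positive probability, $g_{tj}>f_j(\pi^-)$ for some $j$.
- **(W) Wind.** With positive probability, $g_{tj}>f_j(\pi^-)$ for all $j$.

Both assumptions hold throughout. Dropping the day index, define
$$\xi_j=f_j(\pi^\circ)-g_j,\qquad a=\sum_ja_j,\qquad \sigma^2={\rm Var}\Big(\sum_jg_j\Big),\qquad \nu=\sum_j\frac{\mathbb E\,\xi_j^2}{a_j}.$$
Dark days ensure that $\sigma$ and $\nu$ are positive. Put
$$c_\pm=|\pi^\pm-\pi^\circ|,\qquad \kappa_\pm=c_\pm\sqrt{a/\nu}.$$
The dimensionless numbers $\kappa_\pm$ compare the flexibility of demand with the swings of net load.

### D. Welfare Loss

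Let $W_T^\circ$ be the members' total utility when the price is always $\pi^\circ$. Because $P^{\rm NEM}(Z)\ge\pi^\circ Z$, no schedule has expected welfare above $W^\circ_T$, even with perfect foresight. The *loss* of a policy is
$$L_T=W_T^\circ-\mathbb E\big[\text{total utility}-P^{\rm NEM}(Z)\big].$$
The members' total expected surplus is $W_T^\circ-L_T-\mathbb E\Pi$.

## III. Limits of Decentralized Welfare Maximization

### A. Benchmarks

**Proposition 1** (Losses without profit neutrality). *Under Assumptions 1 and 2:*

*(a) D-NEM has $L_T=\Theta(T)$.*

*(b) The infimum of $L_T$ over all ex-ante policies is $(\frac12+o(1))(\sigma^2/a)\log T$.*

*Proof:* See Appendix B. ∎

### B. Operator's Reserves

Summing over the intervals elapsed so far, define
$$A=\sum(p_{tj}-\pi^+)z_{tj},\qquad B=\sum(p_{tj}-\pi^-)z_{tj}.$$
These are the operator's profits to date if the DSO ends up applying $\pi^+$ and $\pi^-$, respectively. At the end of the period, $\Pi=\min\{A,B\}$. A D-NEM price never lowers either reserve.

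**Lemma 1** (Solvency). *Suppose $\Pi\ge-D$ almost surely. Then $A\ge-D$ almost surely at the end of every day. In regime (W), the same holds for $B$.*

*Proof:* Whatever the past, all remaining days are dark with positive probability. In that event $z_{tj}>0$ at every admissible price, so $A$ cannot rise and $\Pi$ is at most its current value. In regime (W), the same argument applies to $B$ with days of uninterrupted export. ∎

In regime (S), the reserve $B$ may be negative for a while, because night imports can replenish it.

### C. The Cost of Profit Neutrality

**Definition 2** (Reserve exponent). In regime (S), let
$$\lambda^*=\frac{\kappa_+^2}{1+\kappa_+^2}.$$
In regime (W), let $\lambda^*$ be the solution of
$$I(\lambda):=\int_{-\kappa_-}^{\kappa_+}\frac{dm}{\lambda+(\lambda-1)m^2}=\frac1{\kappa_+}+\frac1{\kappa_-}\tag{1}$$
that exceeds $\lambda_0:=\max_\pm\kappa_\pm^2/(1+\kappa_\pm^2)$.

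The solution exists and is unique because $I$ decreases continuously from $\infty$ to $0$ on $(\lambda_0,\infty)$.

**Theorem 1** (Welfare lower bound). *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For all $T\ge1$ and $D\ge0$, every ex-ante policy with $\Pi\ge-D$ almost surely satisfies*
$$L_T+\mathbb E[\Pi-D]^+\ \ge\ \Big(\frac12+\lambda^*-\varepsilon\Big)\frac{\sigma^2}{a}\log\Big(1+\frac{T}{(1+D)^2}\Big)-C_\varepsilon .$$

*Proof:* See Appendix B. ∎

Taking $D=0$ bounds the members' total surplus under every deficit-free policy, including policies under which the operator keeps a profit. Taking $|\Pi|\le D=T^{o(1)}$ shows that a small tolerance does not lower the constant.

**Corollary 1** (Failure of individual rationality). *Suppose also that all members have the same utilities and the same realized generation. Under every deficit-free ex-ante policy, each member's expected surplus is at least $(\lambda^*-o(1))\,\sigma^2\log T/(aN)$ below what it can obtain alone without foresight.*

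*Proof:* Inside the community, each member receives $1/N$ of the total surplus, which Theorem 1 bounds with $D=0$. Alone, it can compute the prices of Proposition 1(b) from its own generation and consume accordingly. Since $P^{\rm NEM}$ is positively homogeneous, it then obtains $1/N$ of that policy's welfare. ∎

## IV. Reserve NEM and Properties

### A. The Policy

In this section and the appendices, energy is measured in units of $\sigma$ and price in units of $\sigma/a$. Thus $\sigma=a=1$, money is measured in units of $\sigma^2/a$, and $\kappa_\pm=c_\pm/\sqrt\nu$.

Let $u_{tj}=p_{tj}-\pi^\circ$. The operator's state is the running sum
$$x=\sum z_{tj}\,\big(1,\ u_{tj}/\sqrt\nu\big)\in\mathbb R^2,$$
so that $A=\sqrt\nu\,(x_2-\kappa_+x_1)$ and $B=\sqrt\nu\,(x_2+\kappa_-x_1)$. Define the *solvency margin*
$$Y(x)=\begin{cases}x_2-\kappa_+x_1&\text{in (S)},\\ \min\{x_2-\kappa_+x_1,\ x_2+\kappa_-x_1\}&\text{in (W)}.\end{cases}$$
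Let $b$ bound the daily change of both $x$ and $Y(x)$ under all policies.

Fix $\lambda>\lambda^*$, and let $\Psi$ be the smooth substitute for $Y$ constructed in Lemma 2(ii). In regime (S), $\Psi=Y$. Given positive parameters $\eta,K',M,K$ and an integer $n_0$, define
$$V(X,n)=\underbrace{-\lambda\log\Psi(X)+K\Psi(X)^{-\lambda}}_{\Phi(X)}+\underbrace{\frac{|X|^2}{2n}+K'\frac{|X|^4}{n^3}}_{\Gamma(X,n)} .\tag{2}$$

**Reserve NEM.** At the start of day $t$, set $n=T-t$ and $X=x+(0,M)$. Apply the first rule that fits.

1. *Closing day.* The day is a closing day if $n<n_0$ or $|X|>\eta n/2$ holds today or held on an earlier day. In each interval, the *payout price* is $\pi^-$ if $g_{tj}\le\frac12(f_j(\pi^+)+f_j(\pi^-))$ and $\pi^+$ otherwise.
   - If $\min\{A,B\}<0$, quote the D-NEM price.
   - Otherwise, quote the payout price if it leaves $\min\{A,B\}\ge0$.
   - Otherwise, quote the smallest price that leaves $\min\{A,B\}=0$.
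2. *Refill day.* If $Y(x)<b$, quote D-NEM prices all day.
3. *Regular day.* Let $q=\nabla_XV(X,n)$ and $\hat q=q\min\{1,\eta/|q|\}$. Quote
$$p_{tj}=\pi^\circ+\hat q_1-\hat q_2\,\frac{f_j(\pi^\circ)-g_{tj}}{a_j\sqrt\nu}.\tag{3}$$

Like D-NEM, the policy observes only aggregate generation.

### B. Intuitions of Reserve NEM

The term $\hat q_1$ in (3) steers cumulative net consumption, and the term $\hat q_2$ moves money. When $\hat q_2<0$, the price leans up in short intervals and down in long ones, which builds the reserves. When $\hat q_2>0$, it leans the other way and returns them. The barrier $\Phi$ keeps the operator solvent, while $\Gamma$ pulls the state toward the origin as the period ends.

### C. Optimality and Stability

**Theorem 2** (Achievability). *Under Assumptions 1 and 2, for every $\varepsilon>0$ there are parameters of Reserve NEM and a constant $C_\varepsilon$, all independent of $T$, such that for every $T>n_0$:*

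*(a) Reserve NEM is an ex-ante policy, and $\Pi=0$ on every generation path.*

*(b) $L_T\le(\frac12+\lambda^*+\varepsilon)(\sigma^2/a)\log T+C_\varepsilon$.*

*(c) Every coalition's expected surplus is at most $C_\varepsilon\log T$ below what it could obtain outside, even with perfect foresight.*

*Proof:* See Appendix B. ∎

Together, Theorems 1 and 2 give
$$\inf_{\text{profit-neutral ex-ante policies}}L_T=\Big(\frac12+\lambda^*+o(1)\Big)\frac{\sigma^2}{a}\log T .$$
By Corollary 1, the order in (c) cannot be improved in general.

## V. Numerical Examples

Profit neutrality multiplies the least asymptotic loss by $1+2\lambda^*$. This factor is below 3 in regime (S). It is unbounded in regime (W), because (1) implies
$$\lambda^*\ge\frac{\arctan\kappa_++\arctan\kappa_-}{1/\kappa_++1/\kappa_-}.$$

**Table I. The factor $1+2\lambda^*$ when $\kappa_+=\kappa_-=\kappa$.**

| $\kappa$ | 0.5 | 1 | 2 |
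|---|---|---|---|
| Solar (S) | 1.4 | 2 | 2.6 |
| Wind (W) | ≈ 1.6 | 3 | ≈ 6.1 |

For two concrete communities, take $\pi^+=0.4$, $\pi^-=0.2$ and $f_j(p)=50-100p$.

*Wind.* Let $J=1$, and let generation be $0$, $20$ or $40$ with probabilities $\frac18,\frac34,\frac18$. Then $\pi^\circ=0.3$, $\sigma^2/a=1$, $\kappa_\pm=1$ and $\lambda^*=1$. D-NEM loses at least $T/8$. The least profit-neutral loss is asymptotic to $\frac32\log T$, against $\frac12\log T$ without the constraint.

*Solar.* Let $J=2$. Daytime generation is $0$ or $80$ with equal probability, and night generation is $0$. Then $\sigma^2/a=8$, $\kappa_+^2=\frac1{12}$ and $\lambda^*=\frac1{13}$. D-NEM loses at least $T$. The least profit-neutral loss is asymptotic to $\frac{60}{13}\log T$, against $4\log T$.

## VI. Conclusion

With a long netting period, D-NEM's price format can no longer deliver efficiency, profit neutrality and individual rationality together. In the model studied here, exact profit neutrality costs an additional $(\lambda^*+o(1))(\sigma^2/a)\log T$ in welfare. Reserve NEM approaches this limit while keeping every coalition's expected shortfall logarithmic.

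The results are asymptotic. We have not optimized the additive constants and make no claim about performance at $T=30$. The lower bound does not cover nonlinear tariffs, lump-sum charges, retroactive adjustments, or prices outside $[\pi^-,\pi^+]$. It therefore indicates which features of D-NEM one would have to give up to do better. Storage and dependence across days remain open.

## Appendix A: Preliminaries

Constants $c,C>0$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the community, on $\lambda$ and on $\Psi$. They do not depend on $T,D,\varepsilon,\eta,K',M,K$ or $n_0$. Constants written $C_\varepsilon$ may also depend on $\varepsilon$ and the parameters chosen from it, but not on $T$ or $D$.

### A. Loss Identity

Let $\bar U_j(p)$ be the total utility in interval $j$ at price $p$. The function $\bar U_j(p)-pf_j(p)$ has derivative $-f_j(p)$. Hence moving the price from $\pi^\circ$ to $\pi^\circ+u$ lowers $\bar U_j-\pi^\circ f_j$ by
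$$\ell_j(u)=\int_0^u\big(f_j(\pi^\circ+v)-f_j(\pi^\circ+u)\big)\,dv .$$
This quantity is non-decreasing in $|u|$ on each side of $0$, and $u$ has bounded range. For a day's price deviations $u=(u_j)$, the sum $\ell(u)=\sum_j\ell_j(u_j)$ therefore satisfies
$$\ell(u)=\tfrac12\sum_ja_ju_j^2+O(|u|^3),\qquad \ell(u)\ge c|u|^2.\tag{4}$$
Put $H(Z)=P^{\rm NEM}(Z)-\pi^\circ Z=c_+[Z]^++c_-[Z]^-$. Since $\mathbb E\sum_j\xi_j=0$,
$$L_T=\mathbb E\Big[\sum_{t=1}^T\ell(u_t)+H(Z)\Big].\tag{5}$$

### B. One-Day Expansion

Let $\Delta$ be the day's change in $x$. Let $\zeta=\sum_j\xi_j$, so that $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=1$. For $q\in\mathbb R^2$, put
$$w_j(q)=q_1-\frac{q_2\,\xi_j}{a_j\sqrt\nu}.$$
Because $\sum_ja_j=1$, the definition of $\nu$ gives
$$\mathbb E\sum_ja_jw_j(q)w_j(q')=q\cdot q'.\tag{6}$$
Since $z_j=\xi_j-a_ju_j+O(u_j^2)$, we have $\Delta=(\zeta,0)+O(|u|)$ and
$$q\cdot\Delta=q_1\zeta-\sum_ja_ju_jw_j(q)+O(|q||u|^2).\tag{7}$$
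Let $V$ be smooth on the ball of radius $b$ about $X$, and let $h_k$ be the supremum of $|\nabla^kV|$ there. Taylor's theorem gives
$$V(X+\Delta)-V(X)=\nabla V(X)\cdot\Delta+\tfrac12V_{11}(X)\zeta^2+O(h_2|u|+h_3).\tag{8}$$

### C. Barrier Functions

Call $\Psi$ a *gauge* if it is smooth and positively homogeneous of degree one on the cone $\{Y>0\}$, and satisfies
$$\Psi\ge cY,\qquad |\nabla\Psi|\asymp1,\qquad |\nabla^k\Psi|\le C\Psi^{1-k}\quad(k=2,3).$$
Euler's identity then gives $\Psi(X)\le C|X|$.

**Lemma 2** (Gauges).

*(i) For some $\lambda\le\lambda^*$ as close to $\lambda^*$ as desired, there is a gauge with $\Psi_1^2-\Psi\Psi_{11}=\lambda|\nabla\Psi|^2$.*

*(ii) For every $\lambda>\lambda^*$, there is a gauge with $\Psi_1^2-\Psi\Psi_{11}\le\lambda|\nabla\Psi|^2$ and $\Psi\le CY$. At each point, its gradient is a positive multiple of $(-m,1)$ for some $m\in[-\kappa_-,\kappa_+]$.*

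*Proof:* In regime (S), $\Psi=Y$ proves both parts, with $\lambda=\lambda^*$ in (i).

In regime (W), let $y=X_1/X_2$, which ranges over the interior of $\mathcal I=[-1/\kappa_-,1/\kappa_+]$. For any smooth $m:\mathcal I\to[-\kappa_-,\kappa_+]$, we have $1-ym(y)>0$ in that interior. Define
$$\Psi=X_2\,\psi(y),\qquad \psi(y)=\exp\Big(-\int_0^y\frac{m(v)\,dv}{1-v\,m(v)}\Big).$$
With $\mu=\psi/(1-ym)$, differentiation gives
$$\nabla\Psi=\mu\,(-m,1),\qquad \Psi_1^2-\Psi\Psi_{11}=-\psi^2(\psi'/\psi)'=\mu^2(m'+m^2).$$
The required equality or inequality is thus the corresponding form of
$$m'\le\lambda+(\lambda-1)m^2.\tag{9}$$
For $\lambda>\lambda_0$, the right side is positive on $[-\kappa_-,\kappa_+]$. The solution $\bar m$ of (9) with equality and $\bar m(0)=-\kappa_-$ reaches $\kappa_+$ at $I(\lambda)$.

(i) If $\lambda_0<\lambda<\lambda^*$, then $I(\lambda)>|\mathcal I|$. A translate of $\bar m$ therefore maps $\mathcal I$ into $(-\kappa_-,\kappa_+)$. For this choice of $m$, the functions $\psi$ and $\mu$ are smooth and positive on all of $\mathcal I$. Homogeneity and compactness give the gauge bounds.

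(ii) If $\lambda>\lambda^*$, then $I(\lambda)<|\mathcal I|$. Choose a smooth map $h$ from $\mathcal I$ onto $[0,I(\lambda)]$ that has $0\le h'\le1$ and is constant near both endpoints. Then $m=\bar m\circ h$ satisfies (9). Near the two boundary rays, $\Psi$ is a positive constant times $X_2-\kappa_+X_1$ or $X_2+\kappa_-X_1$. Homogeneity and compactness give the gauge bounds and $\Psi\asymp Y$. ∎

**Lemma 3** (Barrier estimates). *Let $\Psi$ be a gauge from Lemma 2 and let $K\ge0$. Put*
$$\Phi=-\lambda\log\Psi+K\Psi^{-\lambda},\qquad \Lambda=\lambda(1+K\Psi^{-\lambda}),\qquad \alpha=|\nabla\Phi(X)|.$$
*Then*
$$X\cdot\nabla\Phi=-\Lambda,\qquad\alpha\asymp\Lambda/\Psi,\qquad\Phi_{11}\le\alpha^2.$$
*The last relation is an equality for $K=0$ and a gauge from part (i). If $Y(X)\ge M$ and $M$ exceeds a constant, then on the ball of radius $b$ about $X$,*
$$|\nabla^2\Phi|\le C\min\{\alpha^2,\alpha/M\},\qquad|\nabla^3\Phi|\le C\alpha^2/M .$$

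*Proof:* We have $\nabla\Phi=-\Lambda\nabla\Psi/\Psi$, which gives the first two claims. Next,
$$\Psi^2\Phi_{11}=\Lambda(\Psi_1^2-\Psi\Psi_{11})+\lambda(\Lambda-\lambda)\Psi_1^2\le(2\lambda\Lambda-\lambda^2)|\nabla\Psi|^2\le\Lambda^2|\nabla\Psi|^2,$$
with equality in the stated case.

On the ball, $\Psi$ and $\Lambda$ vary by bounded factors. The chain rule therefore gives $|\nabla^k\Phi|\le C\Lambda/\Psi^k\le C\alpha/\Psi^{k-1}$. Finally, $1/\Psi\le C\min\{\alpha,1/M\}$. ∎

## Appendix B: Proofs

### Proof of Theorem 1

Take $\lambda$ and $\Psi$ from Lemma 2(i), and let $\Phi=-\lambda\log\Psi$. Fix $\varepsilon\in(0,1)$. We choose $\eta$ small and then $M$ large. Let $x_t$ be the state after day $t$, and set
$$\rho=M+D/\sqrt\nu,\qquad n_0=\lceil\rho^2\rceil,\qquad X_t=x_t+\big(0,\ M+2D/\sqrt\nu\big).$$
By Lemma 1, $Y(X_t)\ge\rho$ almost surely. In this proof the potential is
$$V=\Phi+G,\qquad G(X,n)=\eta\Big(\sqrt{|X|^2+\eta^2n^2}-\eta n\Big),\qquad n\ge n_0.$$

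*Step 1: Estimates for $G$.* We have
$$0\le G\le\min\Big\{\eta|X|,\frac{|X|^2}{2n}\Big\},\qquad|\nabla^2G|\le\frac1n,\qquad|\nabla^3G|\le\frac{C}{\eta n^2}.$$
Also, $\nabla G=kX$ with $k=\eta/\sqrt{|X|^2+\eta^2n^2}$. Put $\beta=|\nabla G|\le\eta$ and $r=nk\in(0,1]$. Then $1-r^2=\beta^2/\eta^2$ and $G_{11}\ge r^3/n$. Since $r^3\ge1-2(1-r^2)$,
$$\min\{k,G_{11}\}\ge\frac1n-\frac{2\beta^2}{\eta^2n}.\tag{10}$$
Further, $-\partial_nG=\eta^2(1-r)\ge\beta^2/2$. On $[n,n+1]$, the norm $|\nabla G|$ stays above $\beta n/(n+1)$. Hence
$$G(X,n)-G(X,n+1)\ge(1-2/n)\,\beta^2/2.\tag{11}$$

*Step 2: A bound for arbitrary prices.* Fix $X$ with $Y(X)\ge\rho$, and let $q=\nabla V(X,n)$. For large $M$, both $|q|$ and $h_2$ are at most $2\eta$. By (7) and (8),
$$(1+\varepsilon)\ell(u)+V(X+\Delta,n)-V(X,n)\ge q_1\zeta+\tfrac12V_{11}\zeta^2-Ch_3+F(u),$$
where
$$F(u)=(1+\varepsilon)\ell(u)-\sum_ja_ju_jw_j(q)-C\big(|q||u|^2+h_2|u|\big).$$
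By (4), $F(u)\ge0$ whenever $|u|\ge C'(|q|+h_2)$, for a suitable constant $C'$. For smaller $u$, expanding $\ell$ and completing the square gives
$$F(u)\ge-\frac{\sum_ja_jw_j(q)^2}{2(1+\varepsilon)}-C\eta\big(|q|^2+h_2\big).$$
This bound therefore holds for every $u$, even one chosen with knowledge of the whole day's generation.

Take expectations given the past. Using (6) and $1/(1+\varepsilon)\le1-\varepsilon/2$, we obtain
$$\mathbb E\big[(1+\varepsilon)\ell+V(X+\Delta,n)-V(X,n)\big]\ge\frac{V_{11}-|q|^2}2+\frac\varepsilon4|q|^2-C\big(\eta|q|^2+\eta h_2+h_3\big).\tag{12}$$

*Step 3: Daily drift.* Lemma 3 and Step 1 give
$$\Phi_{11}=\alpha^2,\qquad |q|^2=\alpha^2+\beta^2-2\lambda k,$$
$$h_2\le C\Big(\alpha^2+\frac1n\Big),\qquad h_3\le C\Big(\frac{\alpha^2}M+\frac1{\eta n^2}\Big).$$
Substitute these into (12), and use (10), (11) and $k\le1/n$. The expectation of $(1+\varepsilon)\ell+V(X+\Delta,n)-V(X,n+1)$ is then at least
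$$\frac{\lambda+\frac12-\frac{\varepsilon\lambda}2}{n}+\frac\varepsilon4(\alpha^2+\beta^2)-C\Big(\eta+\frac1M+\frac1{\eta^2n}\Big)\Big(\alpha^2+\beta^2+\frac1n\Big).$$
Since $n\ge M^2$, we can choose $\eta$ and then $M$, independently of $D$, so that $C(\eta+1/M+1/(\eta^2n))\le\varepsilon/4$. The expectation is then at least $(1-\varepsilon/2)(\lambda+\frac12)/n$.

*Step 4: Summation.* Apply Step 3 on day $t$ with $X=X_{t-1}$ and $n=n_0+T-t$. Summing, and using $G\ge0$, gives
$$\mathbb E\Big[(1+\varepsilon)\sum_t\ell(u_t)+\Phi(X_T)-\Phi(X_0)+G(X_T,n_0)\Big]\ge\Big(1-\frac\varepsilon2\Big)\Big(\lambda+\frac12\Big)\log\Big(1+\frac T{n_0}\Big).$$
Because $\Psi(X_0)\le C\rho$ and $\Psi(X_T)\ge c\rho$, we have $\Phi(X_T)-\Phi(X_0)\le C$.

Put $Q=H(Z)+[\Pi-D]^+$. Since $x_T=(Z,(H(Z)+\Pi)/\sqrt\nu)$ and $\Pi\ge-D$, we have $|X_T|\le C(\rho+Q)$. There are two cases.

- If $Q\le\rho$, then $G(X_T,n_0)\le|X_T|^2/(2n_0)\le C$.
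- If $Q>\rho$, then $G(X_T,n_0)\le\eta|X_T|\le Q$ for small $\eta$.

By (5),
$$(1+\varepsilon)\big(L_T+\mathbb E[\Pi-D]^+\big)\ge\Big(1-\frac\varepsilon2\Big)\Big(\lambda+\frac12\Big)\log\Big(1+\frac T{n_0}\Big)-C.$$
Finally, $n_0\le C_\varepsilon(1+D)^2$. Taking $\lambda$ close to $\lambda^*$ and $\varepsilon$ small proves the theorem. ∎

### Proof of Theorem 2

Fix $\lambda>\lambda^*$, a gauge from Lemma 2(ii), and $\varepsilon\in(0,1)$. The potential is now (2). Parameters are chosen in the order $\eta,K',M,K,n_0$, with $\eta\le1$ small and the others large. In particular, $n_0\ge2(b+M)/\eta$.

#### Part (a): Feasibility and profit neutrality

On a regular day, $u_j=w_j(\hat q)=O(\eta)$, so the prices are admissible for small $\eta$. Refill days do not lower $Y(x)$, and regular days start with $Y(x)\ge b$. Thus $Y(x)\ge0$ at the start of every day up to and including the first closing day.

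For $T>n_0$, day 1 is not a closing day. Let $\tau$ be the last non-closing day, let $\bar n=T-\tau$, and write $X_t=x_t+(0,M)$. Then
$$\bar n\ge n_0,\qquad\max\{|x_\tau|,|X_\tau|\}\le\eta\bar n/2+b+M\le\eta\bar n.\tag{13}$$

At the start of closing, $A\ge0$. The reserve $B$ can be negative only in regime (S). There, D-NEM prices raise it by at least $(\pi^+-\pi^-)f_{j_0}(\pi^+)$ each day. So within $C(|x_\tau|+1)$ days both reserves are nonnegative, and at that time $A+B\le C(|x_\tau|+1)$.

From then on, the payout price leaves one reserve unchanged and lowers the other by at least
$$\tfrac12(\pi^+-\pi^-)\min_j\big(f_j(\pi^-)-f_j(\pi^+)\big)>0 .$$
The D-NEM price lowers neither reserve. If the payout price would make $\min\{A,B\}$ negative, continuity therefore provides a price that makes it exactly zero.

Consequently, $\min\{A,B\}$ reaches zero within $C(|x_\tau|+1)$ closing days. It stays at zero, because the payout price cannot raise it. By (13), $C(|x_\tau|+1)\le\bar n$ for small $\eta$ and large $n_0$. Hence $\Pi=0$.

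#### Part (b): Welfare

By (13), the cost of closing satisfies
$$\sum_{t>\tau}\ell(u_t)+H(Z)\le C_1\bar n,\tag{14}$$
where $C_1$ depends only on the community. Set $K'=(C_1+2)(4/\eta)^4$.

On a non-closing day, define the drift
$$d=\mathbb E\big[(1-\varepsilon)\ell(u)+V(X+\Delta,n)-V(X,n+1)\ \big|\ \text{past}\big].$$
We claim that
$$d\le\begin{cases}(1+\varepsilon/2)(\lambda+\frac12)/n&\text{on a regular day},\\-1&\text{on a refill day}.\end{cases}\tag{15}$$

*Step 1: Estimates for $\Gamma$.* Put $s=|X|/n\le\eta/2$. Then $\nabla\Gamma=kX$ with $k=(1+4K's^2)/n$, and $\beta:=|\nabla\Gamma|=s+4K's^3$. Convexity in $n$ gives
$$\Gamma(X,n)-\Gamma(X,n+1)\le\tfrac12s^2+3K's^4\le\min\big\{\tfrac12\beta^2,\ \tfrac38\eta\beta\big\}.\tag{16}$$
Let $\mathcal E=\alpha^2+\beta^2+1/n$. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $n_0\to\infty$, with the other parameters fixed. On the ball of radius $b$ about $X$,
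$$|\nabla^2\Gamma|\le\frac{1+12K'(s+b/n)^2}n\le\frac1n+o(1)\mathcal E,\qquad|\nabla^3\Gamma|=o(1)\mathcal E.\tag{17}$$
The first bound also shows that $|\nabla^2\Gamma|=o(1)$.

By Lemma 3, $|q|^2=\alpha^2+\beta^2-2k\Lambda$. Since $\Psi\ge cM$, the factor $\Lambda$ is bounded, so $k\Lambda=o(1)$. More precisely,
$$k\Lambda-\frac\lambda n=\frac{\lambda K\Psi^{-\lambda}}n+\frac{4K's^2\Lambda}n=o(1)\mathcal E.\tag{18}$$
To verify (18), note that the second term is $o(1)\beta^2$. If $\Psi\ge n^{1/4}$, the first term is $o(1)/n$. Otherwise it is $o(1)\alpha^2$, because $1/n\le n^{-1/2}\Psi^{-2}\le Cn^{-1/2}\alpha^2$.

*Step 2: Regular days.* Write $\hat q=\theta q$ with $\theta\in(0,1]$, so that $\theta|q|\le\eta$. By (4), (6) and (7), for small $\eta$,
$$\mathbb E\big[(1-\varepsilon)\ell+q\cdot\Delta\big]\le\frac{1-\varepsilon}2\theta^2|q|^2-\theta|q|^2+C\eta\theta|q|^2\le-\Big(\frac12+\frac\varepsilon4\Big)\theta|q|^2.\tag{19}$$

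*Case 1: $|q|\le\eta$.* Here $\theta=1$. By Lemma 3 and (17), the remaining terms of (8) have expectation at most
$$\tfrac12\alpha^2+\tfrac1{2n}+\big(C\eta+C/M+o(1)\big)\mathcal E.$$
Add (16) and (19), and use (18). This gives
$$d\le\frac{\lambda+\frac12+\frac{\varepsilon\lambda}2}n-\frac\varepsilon4(\alpha^2+\beta^2)+\big(C\eta+C/M+o(1)\big)\mathcal E .$$
Making the last coefficient at most $\varepsilon/4$ proves (15) in this case.

*Case 2: $|q|>\eta$.* Here $\theta|q|=\eta$. Since $k\Lambda=o(1)$, we have $\alpha,\beta\le1.1|q|$ for large $n_0$. The first-order Taylor remainder is at most $Ch_2\le C\alpha/M+o(1)$. By (16) and (19),
$$d\le\Big(-\frac12+\frac{3.3}8\Big)\eta|q|+\frac{C|q|}M+o(1).$$
This is negative for large $M$ and $n_0$.

*Step 3: Refill days.* Under D-NEM prices,
$$\Delta=\sum_j\big(z_j,\ \kappa_+[z_j]^++\kappa_-[z_j]^-\big).$$
For $m\in[-\kappa_-,\kappa_+]$, it follows that
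$$\mathbb E\big[(-m,1)\cdot\Delta\big]=(\kappa_+-m)\,\mathbb E\sum_j[z_j]^++(\kappa_-+m)\,\mathbb E\sum_j[z_j]^-\ge c,$$
because both expectations are positive by Assumption 2. By Lemmas 2(ii) and 3, for large $M$,
$$\mathbb E\big[\Phi(X+\Delta)-\Phi(X)\big]\le-c\alpha+C\alpha/M\le-c\alpha/2 .$$
On a refill day $\Psi(X)\le C(M+b)$, so $\alpha\ge cKM^{-\lambda-1}$. The other terms of $d$ total at most $C(1+K')$. A large $K$ therefore gives $d\le-1$, which completes the proof of (15).

*Step 4: Summation.* Let $R$ be the number of refill days. The type of each day is known at its start, so summing (15) gives
$$\mathbb E\Big[(1-\varepsilon)\sum_{t\le\tau}\ell(u_t)+R+V(X_\tau,\bar n)\Big]\le\Big(1+\frac\varepsilon2\Big)\Big(\lambda+\frac12\Big)\log T+C_\varepsilon .$$
By (13), $\Phi(X_\tau)\ge-\lambda\log(C\bar n)\ge-\bar n-C$.

If $\bar n>n_0$, closing was triggered by $|X_\tau|>\eta(\bar n-1)/2\ge\eta\bar n/4$. In that case $\Gamma(X_\tau,\bar n)\ge(C_1+2)\bar n$. Otherwise $\bar n=n_0$ is a constant. In both cases,
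$$V(X_\tau,\bar n)\ge(C_1+1)\bar n-C_\varepsilon.$$
Together with (5) and (14), this yields
$$(1-\varepsilon)L_T+\mathbb E[R+\bar n]\le\Big(1+\frac\varepsilon2\Big)\Big(\lambda+\frac12\Big)\log T+C_\varepsilon.\tag{20}$$
Taking $\lambda$ close to $\lambda^*$ and $\varepsilon$ small proves (b).

#### Part (c): Group rationality

Fix $\mathcal H\subseteq\mathcal N$, and let $S^\circ_{\mathcal H}$ be its realized surplus if every price were $\pi^\circ$. Since $P^{\rm NEM}(Z)\ge\pi^\circ Z$, its surplus outside the community is at most $S_{\mathcal H}^\circ$ on every path.

Inside the community, its members could keep the bundles they choose at $\pi^\circ$. Their surplus is therefore at least
$$S^\circ_{\mathcal H}-\sum_{t,j}u_{tj}\,\xi_{\mathcal Htj},\qquad\xi_{\mathcal Htj}=\sum_{i\in\mathcal H}\big(f_{ij}(\pi^\circ)-g_{itj}\big).$$
Refill and closing days contribute at most $C(R+\bar n)$ to the sum. On a regular day, the conditional expectation of the day's contribution is $v_{\mathcal H}\cdot\hat q$ for a fixed vector $v_{\mathcal H}$. This holds because (3) is linear in $\hat q$ and days are i.i.d.

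It remains to bound $\mathbb E\sum\hat q$ over regular days. By (6) and (7), such a day has
$$\mathbb E[\Delta\mid\text{past}]=-\hat q+O(|\hat q|^2).$$
By (4) and (6), $|\hat q|^2\le C\,\mathbb E[\ell(u)\mid\text{past}]$. The increments up to day $\tau$ sum to $x_\tau$, so
$$\Big|\mathbb E\sum_{\text{regular days}}\hat q\Big|\le\mathbb E|x_\tau|+b\,\mathbb ER+CL_T .$$
By (13) and (20), each term on the right is at most $C_\varepsilon\log T$, and so is $\mathbb E[R+\bar n]$. This proves (c). ∎

### Proof of Proposition 1

(a) On every dark day, D-NEM has $u_j=c_+$ for all $j$. By (4) and (5), $L_T\ge cT$. The bound $L_T\le CT$ holds for every policy.

(b) For the lower bound, repeat Steps 1–3 of the proof of Theorem 1 with $V(x,n)=G((x_1,0),n)$ and a large constant $n_0$. The estimates hold with $\lambda=\alpha=0$ at every state, so Lemma 1 is not needed. The daily drift is at least $(1-\varepsilon/2)/(2n)$, and the terminal potential is at most $\eta|Z|\le H(Z)$. Summing gives
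$$(1+\varepsilon)L_T\ge\tfrac12(1-\varepsilon/2)\log T-C_\varepsilon.$$

For the upper bound, run Reserve NEM with $\Phi\equiv0$, with no refill days, and with the price $\pi^\circ$ on closing days. Inequalities (13) and (14) still hold. Steps 1, 2 and 4 of the proof of Theorem 2(b) apply with $\lambda=\Lambda=\alpha=0$. They give
$$(1-\varepsilon)L_T\le\tfrac12(1+\varepsilon/2)\log T+C_\varepsilon.$$
Letting $\varepsilon\to0$ completes the proof. ∎
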